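# Relative controllability of linear difference equations on time windows of arbitrary length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear difference equations in $\mathbb C^d$ with finitely many constant delays. Mazanti characterized when their solutions can be prescribed at one instant or on a sufficiently short interval. We remove the restriction on the length of the interval. For arbitrary delays, a Kalman-type rank condition on the finite subsets of $(S,T]$ is equivalent to approximate controllability in $L^p$, to exact controllability in $L^p$, and to exact controllability in $\mathcal C^k$, each required on every window $[S',T]$ with $S<S'<T$. A single finite rank test of order $n$ suffices if the window is shortened by $O(1/n)$, and this rate is optimal. The supremum of the controllable lengths is lower semicontinuous in the matrices and the delays, and we give an algebraic formula for it. Finally, when the control matrix has rank $r$ with $0<r<d$, we show that every length below the large-time value of this supremum is controllable on any window starting after $(d-r)$ times the largest delay.

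**Notations.** We write $\mathbb N=\{0,1,\dots\}$ and $[\![a,b]\!]=[a,b]\cap\mathbb Z$. The cardinality of $F$ is $\#F$, and $\Lambda_{\min}$, $\Lambda_{\max}$ are the extreme components of a vector $\Lambda$. The space of complex $d\times m$ matrices is $\mathcal M_{d,m}$, and $\mathbb C^{1\times d}$ is the space of rows. The *support* of a function is the set where it is nonzero, with no closure taken.

## 1. Introduction

The object of this paper is the control system

$$
\Sigma(A,B,\Lambda):\qquad x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+Bu(t),\qquad t\ge0, \tag{1.1}
$$

with $A_j\in\mathcal M_{d,d}$, $B\in\mathcal M_{d,m}$, and $\Lambda\in(0,+\infty)^N$. Such equations describe transport and wave propagation on networks, as well as the difference part of neutral equations. We ask on which time windows the control $u$ can make $x$ equal to an arbitrary target.

After work on integer delays [7], Mazanti [14, Theorems 3.1 and 3.2] obtained rank criteria for prescribing $x(T)$ with arbitrary delays. He showed that they also allow one to prescribe $x$ on $[T,T+\varepsilon]$, in $L^p$ or in $\mathcal C^k$, when $\varepsilon$ is so small that no value of the control acts on two points of the window. He also bounded the minimal controllability time by $(d-1)\Lambda_{\max}$ [14, Theorem 5.4].

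Later work has concentrated on windows of length $\Lambda_{\max}$, that is, on the full state. Chitour, Mazanti, and Sigalotti [6] treated commensurable delays, for which state augmentation applies, and the case $N=d=2$, $m=1$. They showed that approximate and exact controllability differ, and that neither is preserved by small changes of the delays. Chitour, Fueyo, Mazanti, and Sigalotti [5] gave a Hautus criterion for approximate controllability and the bound $d\Lambda_{\max}$ on the control time. Fueyo and Chitour [11] treated exact controllability in $L^1$ through a corona theorem. For retarded differential equations, steering at several instants was studied by Minyuk and by Marchenko under the name of pointwise controllability.

We treat windows of every length, with no arithmetic assumption on the delays.

* Theorem 3.2 states that, if $x$ can be prescribed on each finite subset of $(S,T]$, then it can be prescribed exactly on each $[S',T]$ with $S<S'<T$, in $L^p$ and in $\mathcal C^k$, and conversely. In particular, approximate controllability on a window implies exact controllability once an arbitrarily short initial part is removed.
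* Theorem 3.3 gives a single finite rank test that suffices if one removes more than $dN(N+1)T/n$. This quantity depends neither on the matrices nor on the values of the delays.
* Theorems 4.1 and 5.1 show that the critical length of the window is lower semicontinuous in all parameters, and give a formula for it.
* Theorem 6.1 replaces $(d-1)\Lambda_{\max}$ by a sharp bound that is at most $(d-\operatorname{rk}B)\Lambda_{\max}$, for $0<\operatorname{rk}B<d$, and extends it to windows.

We do not decide controllability on a window of exactly the critical length. Example 6.3 shows that the equivalence can fail there.

Several tools come from other fields. Producing finitely supported solutions by counting dimensions on a set with small boundary is an idea used by Elek [8] and in the linear Garden of Eden theorem [4]. The duality that opens the proof of Lemma 3.6 also appears for linear cellular automata [1]. Section 5 adapts Forney's minimal bases [10], heights of subspaces and Siegel's lemma [2, Chapter 2], and the maximal slope argument of Harder and Narasimhan [12] (see also [3]). The step specific to (1.1) is Lemma 3.5, where small time translations provide the dimensions needed for the count.

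Section 2 sets up the rank conditions and Section 3 proves the criteria. Sections 4, 5, and 6 deal respectively with perturbations, the critical length, and the minimal time.

## 2. Representation of solutions and obstructions

A solution on $[0,T]$ with initial condition $x_0:[-\Lambda_{\max},0)\to\mathbb C^d$ is a function that extends $x_0$ and satisfies (1.1) on $[0,T]$. No regularity is required. Let $\mathcal T=\{\Lambda\cdot\mathbf n\mid\mathbf n\in\mathbb N^N\}$, a locally finite set, and put

$$
\Xi(\tau)=\sum_{l\ge0}\ \sum_{\Lambda_{j_1}+\dots+\Lambda_{j_l}=\tau}A_{j_1}\cdots A_{j_l},\qquad\tau\in\mathbb R .
$$

Thus $\Xi(0)=\mathrm{Id}_d$, $\Xi$ vanishes outside $\mathcal T$, and $\Xi(\Lambda\cdot\mathbf n)$ is the coefficient $\widehat\Xi^\Lambda_{[\mathbf n]}$ of [14].

**Proposition 2.1** ([14, Propositions 2.2 and 2.7, Remark 2.3]). *For every $x_0$ and $u$ there is a unique solution. It is the sum of the solution with zero control and of*

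$$
(Eu)(t)=\sum_{s\ge0}\Xi(t-s)Bu(s).
$$

*If $x_0$ and $u$ are in $L^p$, so is the solution.*

We call $x_0$ *$\mathcal C^k$-admissible* if some $\mathcal C^k$ control produces from it a solution in $\mathcal C^k([-\Lambda_{\max},T])$. The explicit compatibility condition is given in [14, Remark 2.4 and Definition 2.5].

**Definition 2.2.** For a finite set $F\subset[0,+\infty)$, let $\mathcal K(F)$ be the finite block matrix

$$
\mathcal K(F)=\big(\Xi(t-s)B\big)_{t\in F,\ s\in(F-\mathcal T)\cap[0,+\infty)} .
$$

An *obstruction* is a nonzero function $\psi:\mathbb R\to\mathbb C^{1\times d}$ with bounded support such that

$$
\sum_t\psi(t)\Xi(t-s)B=0\qquad\text{for every }s\ge0 .
$$

It is *finite* if its support is finite.

Each of these sums has finitely many nonzero terms. The matrix $\mathcal K(F)$ has full row rank if and only if $u\mapsto(Eu)|_F$ is onto, and if and only if no obstruction is supported in $F$. If $\psi$ is an obstruction, so is its left translate $\psi(\cdot+\eta)$ for every $\eta\ge0$.

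For $q:[0,+\infty)\to\mathbb C^{1\times d}$, set

$$
(Dq)(t)=q(t)-\sum_{j=1}^Nq(t+\Lambda_j)A_j .
$$

For $0\le S\le T$, let $V(S,T)$ be the space of all $q$ such that $qB=0$ everywhere, $q=0$ on $(T,+\infty)$, and $Dq=0$ on $[0,S)$.

**Lemma 2.3.** *The map $D$ is a bijection from $V(S,T)\setminus\{0\}$ onto the set of obstructions supported in $[S,T]$.*

*Proof.* Consider $D$ on the functions that vanish on $(T,+\infty)$. It is injective, by backward induction in steps of $\Lambda_{\min}$. Since $\Xi(\tau)=\sum_j\Xi(\tau-\Lambda_j)A_j$ for $\tau\ne0$, the equation $Dq=\psi$ is solved by $q(s)=\sum_t\psi(t)\Xi(t-s)$. The condition $qB=0$ is then the one that defines obstructions. ∎

## 3. Relative controllability criteria on a window

Our controls will be given by one formula, valid in all the function spaces considered.

**Definition 3.1.** A *steering operator* for $[S,T]$ is a map $y\mapsto u$ of the form

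$$
u(t)=\sum_{i=1}^lc_i(t)\,y(t+s_i),\qquad s_i\in\mathbb R,\quad c_i\in\mathcal C_c^\infty((0,+\infty),\mathcal M_{m,d}),
$$

such that $Eu=y$ on $[S,T]$ for every function $y:\mathbb R\to\mathbb C^d$.

The next two theorems are the main results of the paper. In them, $x$ denotes the solution with initial condition $x_0$ and control $u$.

**Theorem 3.2.** *Let $0\le S<T$, $p\in[1,+\infty]$, and $k\in\mathbb N$. For every system (1.1), the following are equivalent.*

(a) *$\mathcal K(F)$ has full row rank for every finite $F\subset(S,T]$.*

(b) *For all functions $x_0$ and $x_1:(S,T]\to\mathbb C^d$, some function $u$ gives $x=x_1$ on $(S,T]$.*

(c) *For every $S'\in(S,T)$, the restrictions of $Eu$ to $(S',T)$, with $u\in L^p((0,T),\mathbb C^m)$, are dense in $L^p((S',T),\mathbb C^d)$.*

(d) *For every $S'\in(S,T)$, $x_0\in L^p$, and $x_1\in L^p((S',T),\mathbb C^d)$, some $u\in L^p((0,T),\mathbb C^m)$ gives $x=x_1$ almost everywhere on $(S',T)$.*

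(e) *For every $S'\in(S,T)$, $\mathcal C^k$-admissible $x_0$, and $x_1\in\mathcal C^k([S',T],\mathbb C^d)$, some $u\in\mathcal C^k([0,T],\mathbb C^m)$ gives a $\mathcal C^k$ solution with $x=x_1$ on $[S',T]$.*

(f) *For every $S'\in(S,T)$, there is a steering operator for $[S',T]$.*

For an integer $n\ge1$, define

$$
F_n(S,T)=[S,T]\cap\{S+\Lambda\cdot\mathbf n\mid\mathbf n\in\mathbb Z^N,\ |\mathbf n|_\infty\le n\},\qquad\delta_n=\frac{dN(N+1)T}{n}.
$$

**Theorem 3.3.** *Let $0\le S<T$ and $n\ge1$. If $\mathcal K(F_n(S,T))$ has full row rank, then there is a steering operator for $[S',T]$ whenever $S+\delta_n<S'\le T$.*

The proofs need three lemmas. Set $\Lambda_0=0$ and

$$
\Phi_n=\Big\{\sum_{j=0}^Nn_j\Lambda_j\ \Big|\ (n_0,\dots,n_N)\in\mathbb N^{N+1},\ \sum_{j=0}^Nn_j=n\Big\},
$$

so that $\#\Phi_n\le\binom{n+N}N$. The first lemma rests on a weak form of Macaulay's growth bound for sumsets (compare [9]).

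**Lemma 3.4.** *For $n\ge N+1$, there is $\Phi^\circ\subset\Phi_n$ such that $\Phi^\circ+\Lambda_i-\Lambda_j\subset\Phi_n$ for all $i,j\in[\![0,N]\!]$ and*

$$
\#(\Phi_n\setminus\Phi^\circ)\le\frac{N(N+1)}n\,\#\Phi_n .
$$

*Proof.* Let $O_l\subset\mathbb N^{N+1}$ consist of the lexicographically smallest representative of each element of $\Phi_l$. If $\mathbf n\in O_l$ and $n_j\ge1$, then $\mathbf n-e_j\in O_{l-1}$, because the lexicographic order is translation invariant. Hence

$$
l\,\#\Phi_l=\sum_{\mathbf n\in O_l}\sum_{j=0}^Nn_j\le\sum_{\mathbf n'\in O_{l-1}}\sum_{j=0}^N(n_j'+1)=(l+N)\,\#\Phi_{l-1}.
$$

For $l\in[\![n-N,n]\!]$, this gives $\#\Phi_{l-1}\ge(1-N/n)\#\Phi_l$.

Take $\Phi^\circ=\Lambda_0+\dots+\Lambda_N+\Phi_{n-N-1}$. Its elements have representatives with all $n_j\ge1$, which proves the inclusions. Moreover,

$$
\#\Phi^\circ\ge(1-N/n)^{N+1}\#\Phi_n\ge\big(1-N(N+1)/n\big)\#\Phi_n .\qquad∎
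$$

**Lemma 3.5.** *Let $S\ge0$, $\delta>\delta_n$, and $S+\delta\le T$, with $T>0$. If some obstruction, finite or not, is supported in $[S+\delta,T]$, then some obstruction is supported in a subset of $F_n(S,T)$ with at most $\binom{n+N}N$ points.*

*Proof.* Since $\delta_n<T$, we have $n\ge N+1$. Take $\Phi^\circ$ from Lemma 3.4 and put $\partial=\Phi_n\setminus\Phi^\circ$.

By Lemma 2.3, there is a nonzero $q\in V(S+\delta,T)$. Let $\tau$ be the supremum of its support. The function $Dq$ is nonzero, is supported in $[S+\delta,T]$, and vanishes after $\tau$. Therefore $\tau\in[S+\delta,T]$, and $J=(\tau-\delta,\tau)$ is contained in $[0,T]$. We have

$$
\int_{\mathbb R}\Big(\#\big((\theta+\Phi_n)\cap J\big)-d\,\#\big((\theta+\partial)\cap[0,T]\big)\Big)\,\mathrm d\theta
=\delta\,\#\Phi_n-dT\,\#\partial\ge(\delta-\delta_n)\#\Phi_n>0 .
$$

Fix $\theta$ at which the integrand is positive, and let $t_1<\dots<t_l$ be the points of $(\theta+\Phi_n)\cap J$.

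Choose $\sigma$ in the support of $q$ so close to $\tau$ that $\sigma>t_l$ and $\tau-\sigma<t_{i+1}-t_i$ for all $i<l$. Since $0<\sigma-t_i<\delta$, the translates $q_i=q(\cdot+\sigma-t_i)$ belong to $V(S,T)$. They satisfy

$$
q_i(t_i)=q(\sigma)\ne0,\qquad q_i(t_{i'})=0\quad\text{for }i'>i .
$$

Their restrictions to $\{t_1,\dots,t_l\}$ are thus linearly independent. By the choice of $\theta$, vanishing on $(\theta+\partial)\cap[0,T]$ amounts to fewer than $l$ scalar conditions. So some linear combination $v$ of the $q_i$ vanishes on $(\theta+\partial)\cap[0,+\infty)$ but not at every $t_i$.

Define $w$ on $[0,+\infty)$ by $w=v$ on $\theta+\Phi^\circ$ and $w=0$ elsewhere. Then $w=v$ on $\theta+\Phi_n$, so $w\ne0$. Let $t\ge0$. If one of the points $t+\Lambda_0,\dots,t+\Lambda_N$ lies in $\theta+\Phi^\circ$, then all of them lie in $\theta+\Phi_n$, and $Dw(t)=Dv(t)$. Otherwise $Dw(t)=0$.

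It follows that $w\in V(S,T)$ and, by Lemma 2.3, that $Dw$ is an obstruction supported in $[S,T]\cap(\theta+\Phi_n)$. Translate it to the left until the least point of its support is $S$. The new support lies in $[S,T]\cap(S+\Phi_n-\Phi_n)\subset F_n(S,T)$. ∎

**Lemma 3.6.** *Let $0\le S<S'\le T$. If no obstruction, finite or not, is supported in $[S,T]$, then there is a steering operator for $[S',T]$.*

*Proof.* The map $u\mapsto(Eu)|_{[S,T]}$ sends finitely supported controls to finitely supported functions. Every linear form on the latter space is the pairing with a function $\psi:[S,T]\to\mathbb C^{1\times d}$. A nonzero form vanishing on the range would be an obstruction, so the map is onto.

Let $\eta=S'-S$ and $t_0\in[S',T]$. Apply this surjectivity to each column of the target equal to $\mathrm{Id}_d$ at $t_0-\eta$ and to $0$ elsewhere, and delay the controls by $\eta$. We obtain a finitely supported $U:[\eta,+\infty)\to\mathcal M_{m,d}$ such that

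$$
(EU)(t_0)=\mathrm{Id}_d,\qquad(EU)(t)=0\quad\text{for }t\in[S',T]\setminus\{t_0\}.
$$

The support of $EU$ is locally finite. Hence the same holds with $[S'-\rho,T+\rho]$ in place of $[S',T]$, for some $\rho\in(0,\eta)$.

Let $y$ be supported in $(t_0-\rho,t_0+\rho)$, and set $u(t)=\sum_sU(s)y(t-s+t_0)$. This function vanishes for $t\le\eta-\rho$, and

$$
(Eu)(t)=\sum_s(EU)(s)\,y(t-s+t_0)=y(t)\qquad\text{for }t\in[S',T],
$$

because only terms with $|t-s|<\rho$ contribute.

Cover $[S',T]$ by finitely many of the intervals $(t_0-\rho,t_0+\rho)$. Take smooth functions $\chi_i$, compactly supported in these intervals, with $\sum_i\chi_i=1$ on $[S',T]$. For an arbitrary $y$, the sum of the controls associated with the functions $\chi_iy$ defines a steering operator. ∎

*Proof of Theorem 3.3.* Choose $\delta\in(\delta_n,S'-S)$. No obstruction is supported in $F_n(S,T)$, so by Lemma 3.5 none is supported in $[S+\delta,T]$. Lemma 3.6 concludes the proof. ∎

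*Proof of Theorem 3.2.* Theorem 3.3, with $n$ large, gives (a) ⇒ (f).

Assume (f). To obtain (d), apply the steering operator to the difference between $x_1$ and the uncontrolled solution, extended by zero outside $(S',T)$. To obtain (e), take a $\mathcal C^k$ control $u^0$ that produces a $\mathcal C^k$ solution $x^0$ from $x_0$. Apply the steering operator to a $\mathcal C^k$ extension of $x_1-x^0|_{[S',T]}$. The resulting control $u$ is $\mathcal C^k$ and vanishes near $0$, so $Eu\in\mathcal C^k(\mathbb R)$. Then $u^0+u$ is the required control.

Clearly (d) ⇒ (c). Each of (b) and (e) implies (a), by taking $x_0=0$ and interpolating arbitrary values on $F$.

Suppose that (a) fails, and let $\psi$ be a finite obstruction supported in $(S,T]$. Choose $S'>S$ below its support. For small $\eta_0>0$, the map

$$
x\mapsto\int_0^{\eta_0}\sum_t\psi(t)x(t-\eta)\,\mathrm d\eta
$$

is a nonzero continuous form on $L^p((S',T),\mathbb C^d)$. It vanishes on every $Eu$, because each $\psi(\cdot+\eta)$ is an obstruction. Thus (c) ⇒ (a).

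Finally, (a) says that the rows of $s\mapsto\Xi(t-s)B$, for $t\in(S,T]$, are linearly independent in the space of finitely supported maps $[0,T]\to\mathbb C^{1\times m}$. A linear form on that space can take arbitrarily prescribed values on them, and it is the pairing with some $u:[0,T]\to\mathbb C^m$. This proves (a) ⇒ (b). ∎

**Remark 3.7.** On a sufficiently short window, $\mathcal K(F)$ is block diagonal with blocks $\mathcal K(\{t\})$. For $T>0$ and small $\varepsilon$, condition (a) on $(T,T+\varepsilon]$ therefore says that the ranges of $\Xi(\tau)B$ with $\tau\le T$ span $\mathbb C^d$. On $(T-\varepsilon,T+\varepsilon]$, it says the same with $\tau<T$. These are the criteria of [14, Theorems 3.1 and 3.2]. For such short windows, [14] also reaches the left endpoint in (d). Example 6.3 shows that this is impossible in general.

**Definition 3.8.** For $T>0$, the *critical length* is

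$$
\varepsilon_*(T)=\inf\{\varepsilon\ge0\mid\text{some finite obstruction is supported in }[T-\varepsilon,T]\}.
$$

Every nonzero function supported at one negative time is an obstruction, so $\varepsilon_*(T)\le T$. By Theorem 3.2, the window $[T-\varepsilon,T]$ has a steering operator if $0<\varepsilon<\varepsilon_*(T)$. If $\varepsilon_*(T)<\varepsilon\le T$, even approximate controllability in $L^p$ fails on it.

If the test of Theorem 3.3 succeeds, then $\varepsilon_*(T)\ge T-S-\delta_n$. If it fails, then $\varepsilon_*(T)\le T-S$. Finitely many rank computations thus locate $\varepsilon_*(T)$ to any given precision.

## 4. Perturbation of the delays

For the full state, controllability can be destroyed by arbitrarily small changes of the delays [6, Remark 2.10]. On windows shorter than the critical length, this cannot happen.

**Theorem 4.1.** *For fixed $N,d,m$, the critical length is a lower semicontinuous function of $(A,B,\Lambda,T)$.*

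*Proof.* Left translation of obstructions and inclusion of windows give

$$
0\le\varepsilon_*(T)-\varepsilon_*(T')\le T-T'\qquad\text{for }0<T'\le T.
$$

We may therefore fix $T$, and assume $\varepsilon_*(T)>0$. Let $0<\varepsilon'<\varepsilon<\varepsilon_*(T)$ and $S=T-\varepsilon$. Choose $n$ with $\delta_n<\varepsilon-\varepsilon'$, and put $\mu=\binom{n+N}N$.

Let $\mathcal P$ be the space of $\mathbb C^d$-valued polynomials of degree less than $\mu$, and let $\|\cdot\|$ be the norm of $\mathcal C^{\mu-1}([S,T])$. A steering operator for $[S,T]$ provides controls $u_y\in\mathcal C_c^\infty((0,+\infty))$, linear in $y\in\mathcal P$, with $Eu_y=y$ on $[S,T]$. Extend them by zero. For a nearby system $\Sigma(\widetilde A,\widetilde B,\widetilde\Lambda)$,

$$
(\widetilde Eu_y)(t)=\sum_{l\ge0}\sum_{j_1,\dots,j_l}\widetilde A_{j_1}\cdots\widetilde A_{j_l}\widetilde B\,u_y(t-\widetilde\Lambda_{j_1}-\dots-\widetilde\Lambda_{j_l}),
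$$

and only terms with $l\le2T/\Lambda_{\min}$ contribute for $t\le T$. Since $\mathcal P$ is finite dimensional, $\|\widetilde Eu_y-y\|\le\eta\|y\|$ on $\mathcal P$, where $\eta$ tends to $0$ with the perturbation.

Suppose that $\widetilde Eu_y$ vanishes at $\mu$ distinct points of $[S,T]$. Then $y$ is the Lagrange interpolant of $f=y-\widetilde Eu_y$ at these points. Divided differences of $f$ of order $i$ are bounded by $\sup|f^{(i)}|/i!$. Newton's formula therefore gives

$$
\|y\|\le c\|f\|\le c\eta\|y\|,
$$

with $c$ independent of the points. If $c\eta<1$, it follows that $y=0$.

Since $\dim\mathcal P=d\mu$, the functions $\widetilde Eu_y$ then take arbitrary values at any $\mu$ distinct points of $[S,T]$. So the perturbed system has no obstruction supported at $\mu$ or fewer points of $[S,T]$. By Lemma 3.5, it has none supported in $[T-\varepsilon',T]$, and its critical length is at least $\varepsilon'$. ∎

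## 5. Critical length of the window

We use generalized polynomials, that is, finite sums $\sum_sc_sz^s$ with real exponents. For a nonzero matrix $Y$ of such sums, let $\operatorname{ord}Y$ and $\deg Y$ be the least and greatest exponents that occur, and set $\operatorname{wd}Y=\deg Y-\operatorname{ord}Y$. We put $\operatorname{ord}0=+\infty$. If $Y$ has $k$ rows, $[Y]$ denotes the vector of its $k\times k$ minors.

Let $\Gamma=\mathbb Z\Lambda_1+\dots+\mathbb Z\Lambda_N$, and let $R$ be the ring of generalized polynomials with exponents in $\Gamma$. A basis of $\Gamma$ identifies $R$ with a Laurent polynomial ring. Thus $R$ is a unique factorization domain whose units are the nonzero monomials. Let $\mathbb K$ be its fraction field, and set

$$
H=\mathrm{Id}_d-\sum_{j=1}^NA_jz^{\Lambda_j},\qquad Q=\operatorname{adj}(H)B,\qquad M_T=\begin{pmatrix}\mathrm{Id}_d&z^{-T}Q\end{pmatrix}.
$$

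For a nonzero subspace $W\subset\mathbb K^{1\times d}$, take a matrix $X$ over $R$ whose rows form a basis of $W$, and define

$$
h_T(W)=\deg[X]-\operatorname{ord}[XM_T]-\operatorname{wd}\gcd[X].
$$

We put $h_T(\{0\})=0$. Lemma 5.3 shows that $h_T(W)$ does not depend on $X$.

**Theorem 5.1.** *For every system (1.1) and every $T>0$,*

$$
\varepsilon_*(T)=\min_{\{0\}\ne W\subset\mathbb K^{1\times d}}\frac{h_T(W)}{\dim W},
$$

*and the minimum is attained. In particular, $\varepsilon_*(T)=(jT+\gamma)/k$ for some $\gamma\in\Gamma$ and integers $1\le k\le d$, $0\le j\le k$.*

We first translate obstructions into this language.

**Lemma 5.2.** *A nonzero finitely supported $\psi$ is an obstruction if and only if $\pi=\sum_t\psi(t)z^{T-t}$ satisfies $\operatorname{ord}(\pi Q)>T$. Moreover,*

$$
\varepsilon_*(T)=\inf_{\pi\ne0}\big(\deg\pi-\operatorname{ord}(\pi M_T)\big), \tag{5.1}
$$

*where $\pi$ ranges either over all rows of generalized polynomials or over $R^{1\times d}$.*

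*Proof.* As formal series, $Q=\det(H)\sum_\tau\Xi(\tau)Bz^\tau$, and $\operatorname{ord}\det H=0$. The coefficient of $z^{T-s}$ in $\pi\sum_\tau\Xi(\tau)Bz^\tau$ is $\sum_t\psi(t)\Xi(t-s)B$. This gives the first claim.

A finite obstruction in $[T-\varepsilon,T]$ thus has $\deg\pi\le\varepsilon$ and $\operatorname{ord}(\pi M_T)\ge0$. Conversely, for any $\pi\ne0$ and $\theta>-\operatorname{ord}(\pi M_T)$, the row $z^\theta\pi$ corresponds to an obstruction in $[T-\theta-\deg\pi,T]$. This proves (5.1) for general rows.

Split such a row according to the classes of its exponents modulo $\Gamma$. Since $Q$ has entries in $R$, different pieces cannot cancel in $\pi M_T$. Keeping one nonzero piece therefore does not increase the quantity in (5.1), and that piece is a monomial times an element of $R^{1\times d}$. ∎

The next lemma is the analogue of the Schmidt and Struppeck–Vaaler inequality for heights [2, Section 2.8].

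**Lemma 5.3.** *The function $h_T$ is well defined, and*

$$
h_T(W_1+W_2)+h_T(W_1\cap W_2)\le h_T(W_1)+h_T(W_2).
$$

*Proof.* Both $\operatorname{ord}$ and $v_\infty=-\deg$ extend to valuations on quotients of generalized polynomials. Each prime $f$ of $R$, taken up to units, defines a valuation $v_f$ on $\mathbb K$. Define the valuation of a vector or matrix as the least valuation of its entries. Then

$$
-h_T(W)=v_\infty[X]+\operatorname{ord}[XM_T]+\sum_f\operatorname{wd}(f)\,v_f[X].
$$

A change of basis multiplies all minors by some $g\in\mathbb K\setminus\{0\}$. Factoring $g$ gives $v_\infty(g)+\operatorname{ord}g+\sum_f\operatorname{wd}(f)v_f(g)=0$, so $h_T$ is well defined.

Let $X_0$ be a basis of $W_1\cap W_2$, completed by $X_i$ to a basis of $W_i$. Use semicolons for stacked rows. It suffices to prove, for any valuation $v$ and any matrices whose stack has full row rank, that

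$$
v[X_0;X_1;X_2]+v[X_0]\ge v[X_0;X_1]+v[X_0;X_2]. \tag{5.2}
$$

Indeed, we then apply (5.2) to the $X_i$ with $v_\infty$ and $v_f$, and to the $X_iM_T$ with $\operatorname{ord}$.

If $X_0$ is empty, (5.2) follows from Laplace expansion. Otherwise, multiply $X_0$ on the left by the inverse of a maximal square submatrix whose determinant has least valuation. Both sides change equally. Up to a permutation of columns, now $X_0=(\mathrm{Id}\ \ Z)$ with $v(Z)\ge0$.

Multiply all three matrices on the right by $\left(\begin{smallmatrix}\mathrm{Id}&-Z\\0&\mathrm{Id}\end{smallmatrix}\right)$. This changes no term of (5.2), by the Cauchy–Binet formula applied to this matrix and its inverse. We obtain $X_0=(\mathrm{Id}\ \ 0)$. Row operations clear the first columns of $X_1$ and $X_2$, and we are back to the case where $X_0$ is empty. ∎

*Proof of Theorem 5.1.* **Step 1: commensurable data.** Assume that $T$ and the delays belong to $\lambda\mathbb Z$ for some $\lambda>0$, and write $\zeta=z^\lambda$. Let $X$ be a $k\times d$ matrix of rank $k$ over $\mathbb C[\zeta^{\pm1}]$, and let $g$ divide all entries of $[X]$ in this ring. We claim that

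$$
k\,\varepsilon_*(T)\le\deg[X]-\operatorname{ord}[XM_T]-\operatorname{wd}g. \tag{5.3}
$$

Consider the $k\times d$ matrices $Y$ over $\mathbb C[\zeta^{\pm1}]$ that have the same row space as $X$ over $\mathbb C(\zeta)$ and satisfy $\operatorname{ord}(YM_T)\ge0$. Such matrices exist, and their rows $\pi_i$ have degrees in $\lambda\mathbb N$. Choose one that minimizes $\sum_i\deg\pi_i$. Then each of the following families is linearly independent over $\mathbb C$:

1. the leading coefficients of the $\pi_i$;
2. the values of the $\pi_i$ at $\zeta=a$, for any $a\ne0$;
3. the constant coefficients of the $\pi_iM_T$.

To see this, suppose there is a relation with coefficients $c_i$. Let $\pi_{i_0}$ have the largest degree among the rows with $c_i\ne0$. In the three cases respectively, replace it by

$$
\sum_ic_iz^{\deg\pi_{i_0}-\deg\pi_i}\pi_i,\qquad(\zeta-a)^{-1}\sum_ic_i\pi_i,\qquad\zeta^{-1}\sum_ic_i\pi_i .
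$$

This preserves the constraints and lowers the degree, a contradiction.

Consequently $\deg[Y]=\sum_i\deg\pi_i$, the entries of $[Y]$ are coprime, and $\operatorname{ord}[YM_T]=0$. We have $[X]=f[Y]$ and $[XM_T]=f[YM_T]$, where $f$ is a greatest common divisor of $[X]$, hence a multiple of $g$. The right side of (5.3) is thus at least $\sum_i\deg\pi_i$. By (5.1), each $\deg\pi_i$ is at least $\varepsilon_*(T)$, which proves the claim.

**Step 2: arbitrary data.** Let $W$ have dimension $k\ge1$ and basis $X$ over $R$, and let $g=\gcd[X]$. Approximating a basis of $\Gamma$ by rationals gives homomorphisms $\varphi_\nu:\Gamma\to\mathbb Q$ that converge pointwise to the inclusion. Choose also positive rationals $T_\nu\to T$.

The ring homomorphism $z^\gamma\mapsto z^{\varphi_\nu(\gamma)}$ sends $H$ and $Q$ to the corresponding matrices for the delays $\varphi_\nu(\Lambda_j)$, which are positive for large $\nu$. The image of a fixed nonzero element of $R$ is nonzero for large $\nu$, and its order and degree converge to those of the element.

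Apply (5.3) to the images of $X$ and $g$, at time $T_\nu$. Each minor of $XM_T$ is $z^{-jT}$ times a minor of $X(\mathrm{Id}_d\ \ Q)$, with $0\le j\le k$. The right sides therefore converge to $h_T(W)$. Theorem 4.1 yields $k\,\varepsilon_*(T)\le h_T(W)$.

**Step 3: attainment.** Put $e(W)=h_T(W)-\varepsilon_*(T)\dim W$. By Step 2, $e\ge0$. By (5.1), its infimum over lines is $0$. Let $k$ be the largest dimension in which the infimum of $e$ is $0$, and choose $\eta>0$ such that $e\ge\eta$ in all larger dimensions.

If two distinct $k$-dimensional subspaces had $e<\eta/2$, Lemma 5.3 would give $e<\eta$ for their sum, which is impossible. So exactly one such subspace exists, and it must satisfy $e=0$. The last assertion follows from the form of the minors noted in Step 2. ∎

## 6. Minimal time for relative controllability

In this section $r=\operatorname{rk}B\in[\![1,d-1]\!]$, the cases $r=0$ and $r=d$ being trivial. Choose $C\in\mathcal M_{d-r,d}$ with kernel $\operatorname{Ran}B$, and set

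$$
P=CH,\qquad\vartheta=\deg[P]-\operatorname{wd}\gcd[P],\qquad\varepsilon_\infty=\sup_{T>0}\varepsilon_*(T).
$$

Note that $\operatorname{ord}[P]=0$. Another choice of $C$, or a constant change of coordinates, multiplies $[P]$ by a constant invertible matrix and leaves $\vartheta$ unchanged. As in [14], the system is *relatively controllable in time $T$* if $\mathcal K(\{T\})$ has rank $d$, and $T_{\min}$ is the infimum of such times.

**Theorem 6.1.** *Assume that $1\le r\le d-1$.*

(a) *For every $T>0$, one has $\varepsilon_*(T)\ge\min\{\varepsilon_\infty,T-\vartheta\}$. Hence $[S,S+\varepsilon]$ has a steering operator whenever $S>\vartheta$ and $0<\varepsilon<\varepsilon_\infty$. If the system is relatively controllable in some time, then $T_{\min}\le\vartheta$.*

(b) *If $\rho_j\in\mathbb N$ and $\operatorname{rk}A_j\le\rho_j$ for all $j$, then*

$$
\vartheta\le\max\{\Lambda\cdot\mathbf n\mid\mathbf n\in\mathbb N^N,\ |\mathbf n|_1\le d-r,\ n_j\le\rho_j\text{ for all }j\}\le(d-r)\Lambda_{\max}.
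$$

*For all $\Lambda$, $d$, $r$, and $\rho_j$ with $\sum_j\rho_j\ge d-r$, this maximum equals $T_{\min}$ for some system satisfying the rank constraints.*

(c) *One has*

$$
\vartheta-(d-r-1)\Lambda_{\max}\le\varepsilon_\infty\le\frac{\vartheta}{d-r}.
$$

*In particular, $\varepsilon_\infty=\vartheta$ if $r=d-1$. Moreover, $\varepsilon_\infty=\Lambda_{\max}$ if and only if the entries of $[P]$ are coprime in $R$ and $\operatorname{rk}(\widehat A\ \ B)=d$, where $\widehat A=\sum_{\Lambda_j=\Lambda_{\max}}A_j$.*

For comparison, the Hautus criterion [5, Theorem 3.6] requires these minors to have no common *zero* after the substitution $z^\gamma=e^{-s\gamma}$, $s\in\mathbb C$. For exact controllability on all lengths below $\Lambda_{\max}$, this requirement is replaced by the absence of a common *factor*.

The proof uses one more lemma.

**Lemma 6.2.** *Let $\psi$ be a finite obstruction supported in $[\vartheta,T]$, and let $\pi=\sum_t\psi(t)z^{T-t}$. Then $\pi Q=0$, and every translate of $\psi$ is an obstruction.*

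*Proof.* The statement depends on $B$ only through its range. We may therefore assume that $B=(\mathrm{Id}_r;0)$ and $C=(0\ \ \mathrm{Id}_{d-r})$. Write $P=(P_1\ \ P_2)$ and $Q=(Q_1;Q_2)$ accordingly. The square blocks $P_2$ and $Q_1$ equal the identity plus terms of positive order.

Normalize $g=\gcd[P]$ by $\operatorname{ord}g=0$. Since $PQ=\det(H)CB=0$,

$$
Y:=\frac1g\begin{pmatrix}\det(P_2)\,\mathrm{Id}_r\\-\operatorname{adj}(P_2)P_1\end{pmatrix}=\frac{\det P_2}g\,QQ_1^{-1}.
$$

By Cramer's rule, each nonzero entry of $Y$ is, up to sign, an entry of $[P]$ divided by $g$. So $Y$ has entries in $R$ and $\deg Y\le\vartheta$.

Since $\deg\pi\le T-\vartheta$, all exponents of $\pi Y$ are at most $T$. On the other hand, the second expression for $Y$ gives $\operatorname{ord}(\pi Y)\ge\operatorname{ord}(\pi Q)>T$. Hence $\pi Y=0$, and so $\pi Q=0$. A translation multiplies $\pi$ by a monomial, so Lemma 5.2 gives the last claim. ∎

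*Proof of Theorem 6.1.* (a) If $\varepsilon_*(T)<\varepsilon<T-\vartheta$, there is a finite obstruction in $[T-\varepsilon,T]\subset[\vartheta,T]$. All its translates are obstructions, so $\varepsilon_\infty\le\varepsilon$. This proves the inequality. Similarly, an obstruction supported at the single point $\vartheta$ yields one at every point, which proves the bound on $T_{\min}$.

(b) A maximal minor of $C-\sum_jz_jCA_j$ has total degree at most $d-r$, and degree at most $\operatorname{rk}A_j$ in $z_j$. Substituting $z_j=z^{\Lambda_j}$ proves the bound.

If $\sum_j\rho_j\ge d-r$, the maximum is attained at some $\mathbf n$ with $|\mathbf n|_1=d-r$. Choose a sequence $j_1,\dots,j_{d-r}$ in which each $j$ occurs $n_j$ times. In components, consider the system

$$
x^{(i)}(t)=u^{(i)}(t)\quad(1\le i\le r),\qquad x^{(r+l)}(t)=x^{(r+l-1)}(t-\Lambda_{j_l})\quad(1\le l\le d-r).
$$

It has $\operatorname{rk}A_j=n_j$. The control does not affect the last component before time $\Lambda\cdot\mathbf n$. From that time on, the components of $x(t)$ are distinct scalar samples of the control. Hence $T_{\min}=\Lambda\cdot\mathbf n$.

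(c) The row space $W$ of $P$ is the left kernel of $Q$ over $\mathbb K$, and $h_T(W)=\vartheta$ for every $T$. Theorem 5.1 gives the upper bound.

Let $\varepsilon>\varepsilon_\infty$ and $T\ge\vartheta+\varepsilon$. Lemma 6.2 provides $\pi\ne0$ with $\pi Q=0$ and $\operatorname{wd}\pi\le\varepsilon$. Keeping one class of exponents modulo $\Gamma$ and multiplying by a monomial, we may assume $\pi\in R^{1\times d}$. Complete $\pi$ to a basis $X$ of $W$ with $d-r-1$ rows of $P$. Then

$$
\vartheta=h_T(W)\le\operatorname{wd}[X]\le\varepsilon+(d-r-1)\Lambda_{\max},
$$

which proves the lower bound.

Together with (b), these bounds show that $\varepsilon_\infty=\Lambda_{\max}$ exactly when $\vartheta=(d-r)\Lambda_{\max}$. This means that $\gcd[P]$ is a unit and that $[C\widehat A]\ne0$, which is the stated condition. ∎

The following example shows that Theorems 3.2, 3.3, and 4.1 are sharp. It belongs to the class studied in [6].

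**Example 6.3.** Let $0<L<1$ and consider

$$
x^{(1)}(t)=x^{(1)}(t-1)+x^{(2)}(t-1)-x^{(2)}(t-L),\qquad x^{(2)}(t)=u(t).
$$

Here $P=(1-z\ \ \ z^L-z)$ and $\varepsilon_\infty=\vartheta$.

*One cannot take $S'=S$ in Theorem 3.2.* If $L$ is irrational, the entries of $P$ are coprime. Thus $\vartheta=1$, $\varepsilon_*(2)=1$, and condition (a) holds on $(1,2]$. However, differentiation shows that

$$
\int_{t-1}^tx^{(1)}(s)\,\mathrm ds+\int_{t-1}^{t-L}x^{(2)}(s)\,\mathrm ds
$$

is constant along $L^p$ solutions. Approximate controllability therefore fails on $[1,2]$.

*The critical length is not continuous.* If $L=1/b$ for an integer $b\ge2$, then $\gcd[P]=1-z^{1/b}$. Hence $\varepsilon_*(2)=\vartheta=1-1/b$, whereas $\varepsilon_*(2)=1$ for all irrational $L$.

*The order $1/n$ in Theorem 3.3 cannot be improved uniformly in the delays.* Take $b=2n+2$, $L=1/b$, $S=1$, and $T=2-1/(2b)$. The set $F_n(S,T)$ has at most $2n+1$ points, since $T-S<1$ and so each value of $n_2$ allows at most one value of $n_1$.

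By Lemma 6.2, an obstruction supported in this set would correspond to a row $\pi$ that is, up to a monomial, of the form $fP/(1-z^{1/b})$ with $f\in R$. The inequality $\operatorname{wd}\pi<1$ forces $f$ to be a monomial. The first entry of $\pi$ then has $b>2n+1$ terms, which is impossible.

The test of order $n$ therefore succeeds. Yet $\varepsilon_*(T)\le1-1/b$, so $[S',T]$ has no steering operator when $S\le S'<S+1/(4n+4)$.
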